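# Verifying Regression with Minimal Trusted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The buyer of a fitted model can measure its loss on a small sample, but cannot see whether a better model existed. PAC verification asks how many samples the buyer needs in order to find out, given an untrusted proof from the seller. We determine this number, up to logarithmic factors, for least-squares regression at high accuracy. Learning a bounded linear predictor in $d$ dimensions to excess risk $\varepsilon$ takes $\widetilde\Theta(d/\varepsilon)$ samples. We show that verifying one takes $\widetilde\Theta(d^{3/4}/\varepsilon)$ samples whenever $\varepsilon\le d^{-1/4}/64$.

The upper bound holds for all Lipschitz exp-concave losses and all data distributions. The protocol has one message, runs in polynomial time, and needs only $\widetilde O(d/\varepsilon)$ samples on the seller's side. The lower bound holds for any number of rounds. Our protocol starts from the cutting-plane certificates that Farina and Perdomo use to stabilize performative feedback loops, and audits them with a statistic that remains sound when the seller lies about the curvature of the risk.

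## 1 Introduction

Models are often trained by one party and used by another. The user typically holds a little data that it trusts, enough to estimate the loss of the model. That estimate says little about the quality of the training, since a large loss may come from noisy labels or from a careless fit.

Goldwasser, Rothblum, Shafer, and Yehudayoff [GRSY21] formalized this problem as *PAC verification*. An untrusted prover must convince a verifier that a model is nearly optimal, and the verifier should use fewer samples than learning requires. Mutreja and Shafer [MS23] showed that a class of VC dimension $d$ requires $\Omega(\sqrt d/\varepsilon^2)$ verifier samples, and that unions of intervals attain the $\sqrt d$ dependence. These papers leave open which of the learning problems used in practice admit such savings, and how large the savings can be.

Regression is perhaps the most basic of these problems, and it has a difficulty of its own. Because the loss is curved, learning proceeds at the fast rate $d/\varepsilon$. Merely estimating one risk to within $\varepsilon$ costs $1/\varepsilon^2$ samples, which for small $\varepsilon$ is more than learning from scratch. A useful verifier must therefore exploit curvature. But the curvature is a $d\times d$ matrix, and the verifier has too little data to estimate it. We study the following question:

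> *How much trusted data does it take to check that a regression model is nearly optimal?*

We give matching upper and lower bounds. At high accuracy, a proof saves a factor of $d^{1/4}$ over learning and, up to logarithms, no more.

### 1.1 Our Contributions

Let $\Theta\subset\mathbb R^d$ be a convex body and $\mathcal D$ an unknown distribution on a set $\mathcal Z$. The loss $\ell(z;\theta)$ is convex in $\theta$, with a fixed choice of subgradient $g(z;\theta)$. The risk is $L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(z;\theta)$, and the excess risk is $L(\theta)-\min_\Theta L$. We assume that for some $\gamma\in(0,1]$ and all $z,\theta,\theta',\theta''$,

$$|\langle g(z;\theta),\theta'-\theta''\rangle|\le1, \tag{A1}$$

$$\ell(z;\theta')\ge\ell(z;\theta)+\langle g(z;\theta),\theta'-\theta\rangle+\tfrac\gamma2\langle g(z;\theta),\theta'-\theta\rangle^2. \tag{A2}$$

After scaling, (A1) holds if the loss is Lipschitz and the domain is bounded in any one norm. Given (A1), an $\alpha$-exp-concave loss satisfies (A2) with $\gamma=\Omega(\min\{1,\alpha\})$ [HAK07]. This covers logistic regression with bounded scores.

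Our main example is *bounded least squares*, where $\ell((x,y);\theta)=\frac18(\langle\theta,x\rangle-y)^2$ with $|y|\le1$ and $|\langle\theta,x\rangle|\le1$ on $\Theta$. It satisfies both conditions with $\gamma=1$.

**Definition 1 (PAC Verification [GRSY21]).** A prover and a verifier hold independent samples from $\mathcal D$ and exchange messages. The verifier then rejects or outputs a model. The protocol has accuracy $\varepsilon$ if the following hold for every $\mathcal D$.

- *Completeness.* With the honest prover, the verifier outputs a model of excess risk at most $\varepsilon$ with probability at least $2/3$.
- *Soundness.* With any prover, even one that knows $\mathcal D$, the verifier outputs a model of excess risk above $\varepsilon$ with probability at most $1/3$.

**Theorem (Informal).** *Under (A1) and (A2), there is a one-message, polynomial-time protocol in which the verifier uses $\widetilde O(d^{3/4}/(\gamma\varepsilon))$ samples and the prover uses $\widetilde O(d/(\gamma\varepsilon))$.*

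Up to logarithms, the prover's cost is the usual rate for learning exp-concave losses [Meh17]. We assume nothing about conditioning, moments, or correct specification of the model. Our second result shows that the exponent $3/4$ is inherent.

**Theorem (Informal).** *For $\varepsilon\le d^{-1/4}/64$, every protocol for bounded least squares over the cube needs $\widetilde\Omega(d^{3/4}/\varepsilon)$ verifier samples.*

### 1.2 Problem Background and Overview of Our Techniques

**Technical Background.** Farina and Perdomo [FP26] consider learning when the data distribution reacts to the deployed model. They use cutting planes to find a mixture $\mu$ of models that solves an *expected variational inequality*,

$$\mathbb E_{\theta\sim\mu}\,\mathbb E_z\langle g(z;\theta),\theta-\theta'\rangle\le\varepsilon\qquad\text{for all }\theta'\in\Theta.$$

Their argument separates optimization from statistics. The cuts yield a certificate for whatever gradient estimates were supplied, and the accuracy of those estimates enters only in a later transfer step. Under strong convexity, an estimation error $\xi$ costs only $O(\xi^2)$ in that step. They also show when the mixture can be collapsed to its mean.

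We assign the two halves of this argument to different parties. The prover builds the certificate, and the verifier checks that it transfers to the population. The new difficulty is that the curvature which absorbs the error is now one of the prover's claims.

**Our Techniques.** For intuition, choose coordinates in which the claimed curvature is $I$, and let $\Sigma$ be the true curvature. Let $\Delta$ be the error in the claimed mean gradient. An honest prover with $d/\varepsilon$ samples has $\|\Delta\|^2\approx\varepsilon$, which is harmless if $\Sigma\approx I$. A dishonest prover can point $\Delta$ along a direction in which $\Sigma$ nearly vanishes.

The verifier cannot check all of $\Sigma$, but it only needs to check how $\Sigma$ acts on $\Delta$. Write

$$\Delta=\Sigma\Delta+(I-\Sigma)\Delta .$$

The first term can be cancelled by slightly reweighting the data, and we show that the true curvature pays for any such reweighting. For an honest prover, the second term is a product of two errors of size $\sqrt\varepsilon$. Its squared norm has an unbiased estimator built from four batches of $n$ samples, with standard deviation about $d^{3/2}/n^2$. Setting this equal to $\varepsilon^2$ gives $n=d^{3/4}/\varepsilon$.

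Two issues remain. First, this variance calculation assumes a well-behaved distribution. The prover therefore supplies a second norm, adapted to the data, in which the calculation holds for every $\mathcal D$. Second, a dishonest prover can make the estimator heavy-tailed, so that it is usually small although its mean is large. We rule this out with two simple tests and an anti-concentration lemma.

For the lower bound, we hide a direction of low curvature in sparse features whose signs encode two consecutive integers.

### 1.3 Further Related Work and Discussion

**Proofs for Learning.** Gur et al. [GJK+24] give protocols for several classes of Boolean functions. Bun, Desai, and Ferreira Pinto Jr. [BDF26] relate PAC verification to identity testing against a class of distinguishers. Ngo and Kim [NK26] certify $k$ adaptive statistical queries of tolerance $\tau$ with $O(\log k/\tau^2)$ verifier samples. We know of no earlier protocol for general regression problems that is both sublinear in $d$ and near-linear in $1/\varepsilon$.

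**Estimating Learnability.** Without a prover, the optimal square loss can be estimated to constant accuracy from $O(\sqrt d)$ samples if the covariance is known and fourth moments are bounded [Dic14, KV18]. For unknown covariance, Kong and Valiant [KV18] show that the exponent of $d$ tends to $1$ as the accuracy increases. Our statistic combines their estimators of orders two to four, and is related to higher-order influence functions [RLTV08]. What is new here is its use with untrusted preconditioners and arbitrary distributions.

**Remaining Questions.** We do not claim that our protocol is optimal when $\varepsilon\gg d^{-1/4}$, or in its dependence on $\gamma$. We have not optimized logarithmic factors. It would also be interesting to know how many of the verifier's samples need labels.

## 2 Structural Insights on Certificates

We count real arithmetic operations and calls to three oracles: evaluation of $g$, membership in $\mathcal Z$, and separation over $\Theta$. Our assumptions are affine invariant. Hence, for a well-bounded $\Theta$, polynomial-time rounding [GLS88, Theorem 4.6.1] lets us assume $B(0,1)\subseteq\Theta\subseteq B(0,2d^{3/2})$. Then (A1) gives $\|g\|\le1/2$.

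We write $\|\cdot\|$ for Euclidean and operator norms, and $\|w\|_A^2=w^\top Aw$. For a random element $F$, we write $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$. The notation $\lesssim$ hides absolute constants.

Fix a finitely supported mixture $\mu$ on $\Theta$. A *pair* is a draw $\omega=(\theta,z)\sim\mu\times\mathcal D$, and it costs one sample. Define

$$v(\omega)=\big(\langle g(z;\theta),\theta\rangle,\,-g(z;\theta)\big)\in\mathbb R^{d+1},\qquad U=\{t(1,\theta'):t\in[0,1],\ \theta'\in\Theta\},$$

and let $f_u=\langle u,v\rangle$. For $u=(1,\theta')$ we have $f_u=\langle g(z;\theta),\theta-\theta'\rangle$. The set $U$ is convex, and for all $u\in U$,

$$|f_u|\le1,\qquad\|v\|\le2,\qquad\|u\|\le R:=3d^{3/2}.$$

### 2.1 Certificates from Cutting Planes

We use the following guarantee from [FP26, Section 3]. It builds on accuracy certificates [NOR10], expected variational inequalities [ZAT+25], and the cutting-plane method of [JLSW20].

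**Fact 1.** *For $\eta\in(0,1)$, there is a deterministic $\mathrm{poly}(d,1/\eta)$-time procedure that proposes $O(d\log(2d/\eta))$ points $\theta_i\in\Theta$ and receives after each an arbitrary vector $a_i$ with $\|a_i\|\le1$. It returns a probability vector $\lambda$ such that $\sum_i\lambda_i\langle a_i,\theta_i-\theta'\rangle\le\eta$ for all $\theta'\in\Theta$.*

Because the replies are arbitrary, we may evaluate gradients at nearby grid points and reuse one sample in every round. This gives the next lemma, which is proved in Appendix A.

**Lemma 1 (A certificate from one sample).** *Let $\rho\in(0,1/2)$. From $O(d\log(d/\rho)/\rho)$ samples one can compute, in polynomial time, a mixture $\mu$ such that with probability at least $0.99$,*

$$\mathbb Ef_u\le\sqrt{\rho\,\mathbb Ef_u^2}+\rho\qquad\text{for all }u\in U. \tag{1}$$

### 2.2 Derandomization of Reweighted Certificates

The next lemma is our analogue of the quadratic transfer step in [FP26]. It measures error by a reweighting of the data, so it does not refer to a curvature matrix.

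**Lemma 2 (Risk of the mean).** *Suppose a function $\psi(\omega)$ satisfies $\mathbb E[(1-\psi)f_u]\le\alpha$ for all $u\in U$. Then $\bar\theta=\mathbb E_\mu\theta$ has excess risk at most $\alpha+\mathbb E\psi^2/(2\gamma)$.*

*Proof.* Let $u=(1,\theta')$. By Jensen's inequality and (A2),

$$L(\bar\theta)-L(\theta')\le\mathbb E\big[f_u-\tfrac\gamma2f_u^2\big]\le\alpha+\mathbb E\big[\psi f_u-\tfrac\gamma2f_u^2\big].$$

The last integrand is at most $\psi^2/(2\gamma)$. ∎

## 3 A Sample-Efficient Verification Protocol

### 3.1 Protocol Overview

The protocol has a resolution parameter $\rho\in(0,1/2)$. Fix $k=O(d\log2d)$ with $k\ge d+1$, large enough that $2^j\le(1+4jR^2)^{d+1}$ implies $j+1\le k/2$. Set

$$\Lambda=C_0\log(k/\rho),\qquad n=\lceil k^{3/4}/\rho\rceil,\qquad N=\lceil\Lambda^2k/\rho\rceil .$$

Here $C_0$ is a sufficiently large absolute constant. The implicit constants in Lemmas 3–6 do not depend on it.

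A message consists of a mixture $\mu$, a vector $m\in\mathbb R^{d+1}$, and positive definite matrices $S,H,A$. The vector $m$ is the claimed mean of $v$, and $H$ is the claimed curvature.

The matrix $S$ marks outliers. A pair is *dropped* if $\|v\|_{S^{-1}}>1$. We put $\bar v=0$ for dropped pairs and $\bar v=v$ otherwise.

The matrix $A$ must be *admissible*. This means that it is given explicitly as

$$A=p_0I/R^2+\sum_{j\ge1}p_j\,v(\omega_j)v(\omega_j)^\top,\qquad\omega_j\in\Theta\times\mathcal Z,\quad p_j\ge0,\quad\sum_{j\ge0}p_j\le1 .$$

Admissibility guarantees $\|u\|_A\le1$ for all $u\in U$. Finally, define

$$X=H^{-1/2}\bar v,\qquad J=A^{-1/2}H^{1/2},\qquad Y=JX=A^{-1/2}\bar v .$$

**Phase I: Building the Proof.** The honest prover proceeds as follows.

1. Compute $\mu$ by Lemma 1.
2. Start from $S=I/R^2$. Draw pairs, adding $vv^\top$ to $S$ whenever $\|v\|_{S^{-1}}>1$. Stop after $\lceil\Lambda/\rho\rceil$ consecutive draws without an addition. Put $A_0=S/k$.
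3. Draw three batches of $N$ pairs, with averages $\widehat{\mathbb E}_1,\widehat{\mathbb E}_2,\widehat{\mathbb E}_3$. Put $H=\widehat{\mathbb E}_1[\bar v\bar v^\top]+\rho A_0$ and $m_0=\widehat{\mathbb E}_2\bar v$.
4. Find $u_0\in U$ maximizing $\langle u,m_0\rangle-\frac12\|u\|_H^2$ to within $\rho^2/16$. Put $m=m_0-Hu_0$.
5. Let $\phi=\|X\|^2/k+\langle u_0,\bar v\rangle^2/\rho$. Put $A=A_0+\frac1{100}\widehat{\mathbb E}_3[\phi\,\bar v\bar v^\top]$.

Each addition in Step 2 at least doubles $\det S$. After $j$ additions we therefore have $2^j\le(1+4jR^2)^{d+1}$, so $j+1\le k/2$.

**Phase II: Auditing the Proof.** One *audit* draws four batches of $n$ pairs. From the first batch, indexed by $a$, and the second, indexed by $b$, it forms

$$\widehat\Delta=\frac1n\sum_aX_a-H^{-1/2}m,\qquad\widehat M=J-\frac1n\sum_bY_bX_b^\top,\qquad W=\big(\widehat M\widehat\Delta,\ \sqrt\rho\,\widehat\Delta\big).$$

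The other two batches give an independent copy $W'$ of $W$. The audit passes if

$$\text{(T1) }\ \|\widehat M\|\le\Lambda k^{1/4}\sqrt\rho,\qquad\text{(T2) }\ \max_b|\langle X_b,\widehat\Delta\rangle|\le\Lambda k^{1/4},\qquad\text{(T3) }\ |\langle W,W'\rangle|\le\Lambda^2\rho^2 .$$

The verifier outputs the mean $\bar\theta$ of $\mu$ if the following checks succeed, and rejects otherwise.

- **(V1)** The mixture $\mu$ is supported on $\Theta$, the matrix $A$ is admissible, $S\preceq kA$, $\rho A\preceq3H$, and $\max_{u\in U}\langle u,m\rangle\le16\rho$. The maximum is computed approximately, so that values up to $16\rho$ pass and values above $17\rho$ fail.
- **(V2)** Among $\lceil\Lambda/\rho\rceil$ fresh pairs, the fraction dropped is at most $2\rho$.
- **(V3)** All of $\lceil15/c_0\rceil$ independent audits pass, where $c_0$ is the absolute constant in Lemma 3 below.

### 3.2 Guarantees

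**Theorem 1 (Verification at the fast rate).** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$. Run the protocol with $\rho=c\gamma\varepsilon/\log^8(2d/(\gamma\varepsilon))$, for a sufficiently small absolute constant $c>0$. Then it has accuracy $\varepsilon$. The verifier uses $\widetilde O(d^{3/4}/(\gamma\varepsilon))$ samples, the honest prover uses $\widetilde O(d/(\gamma\varepsilon))$ samples, and both run in time $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$.*

For least squares, the prover's cost cannot be improved beyond logarithms while the verifier uses $o(d/\varepsilon)$ samples. Together the two parties form a learner. Learning over the cube includes estimating $d$ coin biases to mean squared error $O(\varepsilon)$, which takes $\Omega(d/\varepsilon)$ samples.

### 3.3 Analysis

**The Key Ideas.** We show that a message which usually passes the audit gives rise to a reweighting $\psi$ as in Lemma 2. The verifier never computes $\psi$; its existence is enough. We then show that the honest message passes.

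For a fixed message, write

$$\Delta=\mathbb EX-H^{-1/2}m,\qquad\Sigma=\mathbb EXX^\top,\qquad M=J(I-\Sigma),$$

so that $\mathbb E\widehat\Delta=\Delta$ and $\mathbb E\widehat M=M$. Every message that passes (V1) satisfies

$$\|Y\|^2\le k,\qquad\|J^{-1}\|^2\le3/\rho,\qquad\|X\|^2\le3k/\rho. \tag{2}$$

**Anti-Concentration.** Let $F$ be a bounded function of several independent batches of $n$ independent samples, with values in a finite-dimensional normed space. Call $F$ *batchwise additive* if for each batch $j$ we can write $F=F_{j,0}+\sum_{i=1}^nF_{j,i}$, where $F_{j,0}$ does not depend on batch $j$ and $F_{j,i}$ depends on it only through its $i$th sample. The terms $F_{j,i}$ with $i\ge1$ are the *increments*. Let $F^*$ be the largest norm of an increment.

**Lemma 3 (Typical values control means).** *There is an absolute constant $c_0>0$ with the following properties.*

*(i) Let $F$ be batchwise additive in $s\le4$ batches, and let $p\ge2$. Then $\|F\|_p\lesssim p^s(\|F\|_1+\|F^*\|_p)$. If $\Pr[\|F\|>t]\le c_0$, then also $\|F\|_p\lesssim p^s(t+\|F^*\|_p)$.*

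*(ii) Let $W$ be a Euclidean vector that is batchwise additive in two batches, and let $W'$ be an independent copy. Let $q\ge\max\{2,\log4n\}$, and suppose every increment of $W$ has $L^q$ norm at most $\eta$. If $\Pr[|\langle W,W'\rangle|>t^2]\le c_0$, then $\|\mathbb EW\|\lesssim t+q^2\eta$.*

Part (i) is a Hoffmann-Jørgensen inequality in the spirit of [GZ92].

*Proof.* (i) For independent centered random elements $Z_i$ of a Banach space, [LT91, Theorem 6.20] gives

$$\Big\|\sum Z_i\Big\|_p\lesssim p\Big(\Big\|\sum Z_i\Big\|_1+\big\|\max_i\|Z_i\|\big\|_p\Big).$$

Applied to the centered increments, this proves the first claim for $s=1$.

For $s>1$, apply the case $s=1$ to the first batch and take the $L^p$ norm over the others. Writing $\mathbb E_1$ for expectation over the first batch, we get

$$\|F\|_p\lesssim p\Big(\big\|\mathbb E_1\|F\|\big\|_p+\|F^*\|_p\Big).$$

By Minkowski's integral inequality, the first term is at most $\mathbb E_1$ of the conditional $L^p$ norm of $F$ given the first batch. By induction and Jensen's inequality, this is $O(p^{s-1})(\|F\|_1+\|F^*\|_p)$.

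For the second claim, Cauchy–Schwarz gives $\|F\|_1\le t+\sqrt{c_0}\|F\|_2$. If $c_0$ is small enough, the first claim with $p=2$ then yields $\|F\|_1\lesssim t+\|F^*\|_2$. Substitute this into the first claim.

(ii) Let $\sigma^2=\|\mathbb EWW^\top\|$, so that $\|\mathbb EW\|\le\sigma$. The $L^q$ norm of a maximum of at most $4n$ variables is at most $e$ times the largest of their $L^q$ norms. Part (i) therefore gives $\|\langle w,W\rangle\|_q\lesssim q^2(\sigma+\eta)\|w\|$ for every fixed $w$.

The statistic $T=\langle W,W'\rangle$ is batchwise additive in four batches, with increments $\langle W_{j,i},W'\rangle$ and $\langle W,W'_{j,i}\rangle$. By independence, each has $L^q$ norm $O(q^2\eta(\sigma+\eta))$. Part (i) with $p=2$ now gives

$$\sigma^2\le\|\mathbb EWW^\top\|_{\mathrm F}=\|T\|_2\lesssim t^2+q^2\eta(\sigma+\eta).$$

Solving for $\sigma$ proves the claim. ∎

**Soundness of the Audit.** Tests (T1) and (T2) serve to bound the increments of $W$.

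**Lemma 4 (A passing message has a reweighting).** *Suppose a message passes (V1) and an audit fails with probability at most $c_0/5$. Then there is a function $\psi$, equal to zero on dropped pairs, such that*

$$\big\|\mathbb E[(1-\psi)Y]-A^{-1/2}m\big\|\lesssim\Lambda^4\rho,\qquad\mathbb E\psi^2\lesssim\Lambda^8\rho .$$

*Proof.* By (2), the increments of $\widehat M$ have norm $O(k^{1/4}\sqrt\rho)$. Test (T1) and Lemma 3(i) give $\|M\|\lesssim\Lambda k^{1/4}\sqrt\rho$. Since $\Sigma=I-J^{-1}M$, it follows that $\|\Sigma\|\lesssim\Lambda k^{1/4}$.

Fix any possible value $x$ of $X$. The variable $\langle x,\widehat\Delta-\Delta\rangle$ is centered, has increments of size $O(k^{1/4})$, and has variance at most $\|\Sigma\|\|x\|^2/n\lesssim\Lambda k^{1/2}$. Chebyshev's inequality and Lemma 3(i) give

$$\Pr\big[|\langle x,\widehat\Delta-\Delta\rangle|\ge\Lambda k^{1/4}\big]\le\tfrac12,\qquad\|\langle x,\widehat\Delta-\Delta\rangle\|_\Lambda\lesssim\Lambda^2k^{1/4}. \tag{3}$$

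Call a pair *wild* if $|\langle X,\Delta\rangle|>2\Lambda k^{1/4}$. If the second batch contains a wild pair, then (T2) fails with conditional probability at least $1/2$, by (3). Hence a batch contains a wild pair with probability at most $2c_0/5$.

Define $\widetilde M,\widetilde W,\widetilde W'$ by deleting the terms of wild pairs from the second and fourth batches. The first and third batches are unchanged. The modified quantities violate (T1) or (T3) with probability at most $c_0$. In particular, Lemma 3(i) gives $\|\widetilde M\|_\Lambda\lesssim\Lambda^2k^{1/4}\sqrt\rho$.

We now bound the increments of $\widetilde W$. An increment from the first batch has norm at most

$$(\|\widetilde M\|+\sqrt\rho)\,\|X_a\|/n\lesssim(\|\widetilde M\|+\sqrt\rho)\sqrt\rho\,k^{-1/4}.$$

An increment from the second batch vanishes if the pair is wild. Otherwise its norm is

$$\|Y_b\|\,|\langle X_b,\widehat\Delta\rangle|/n\le\rho k^{-1/4}\big(2\Lambda k^{1/4}+|\langle X_b,\widehat\Delta-\Delta\rangle|\big).$$

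By the bound on $\widetilde M$ and by (3), both kinds have $L^\Lambda$ norm $O(\Lambda^2\rho)$. Lemma 3(ii) with $q=\Lambda$ and $t=\Lambda\rho$ gives $\|\mathbb E\widetilde W\|\lesssim\Lambda^4\rho$.

Let $\psi=\langle X,\Delta\rangle$ on pairs that are not wild, and $\psi=0$ on wild pairs. By independence of the batches, $\mathbb E\widetilde W=(r,\sqrt\rho\,\Delta)$, where

$$r=J\Delta-\mathbb E[\psi Y]=\mathbb E[(1-\psi)Y]-A^{-1/2}m .$$

This proves the first claim and shows that $\|\Delta\|\lesssim\Lambda^4\sqrt\rho$. Finally, by (2),

$$\mathbb E\psi^2=\langle\mathbb E[\psi X],\Delta\rangle=\langle\Delta-J^{-1}r,\Delta\rangle\lesssim\Lambda^8\rho .\qquad∎$$

**Completeness of the Audit.** We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $Z_i$ be independent centered $D\times D$ matrices with $\|Z_i\|\le\beta$, and suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\nu$. Then $\|\sum Z_i\|\lesssim\sqrt{\nu s}+\beta s$ with probability at least $1-2De^{-s}$.

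The next lemma lists what we need from the honest message. It is proved in Appendix B.

**Lemma 5 (The honest message).** *Suppose (1) holds. With probability $1-O(1/\Lambda)$, the honest message passes (V1), a pair is dropped with probability at most $\rho$, and*

*(a) $\|M\|+\|\Delta\|\lesssim\sqrt\rho$;*

*(b) $\big\|\mathbb E\big[(\|X\|^2/k+\langle X,\Delta\rangle^2/\rho)\,YY^\top\big]\big\|\lesssim1$;*

*(c) $\Pr[|\langle X,\Delta\rangle|>2]\le e^{-\Lambda}$.*

**Lemma 6 (The honest message passes).** *A message with the properties in Lemma 5 fails an audit with probability $O(1/\Lambda)$.*

*Proof.* Property (a) and (2) give $\|\Sigma\|\lesssim1$.

For (T1), apply matrix Bernstein to $\widehat M-M$. Both $\mathbb E[\|X\|^2YY^\top]$ and $\mathbb E[\|Y\|^2XX^\top]$ have norm $O(k)$. Thus $\nu\lesssim k/n\le k^{1/4}\rho$ and $\beta\lesssim k^{1/4}\sqrt\rho$. The test fails with probability at most $2ke^{-\Omega(\Lambda)}$.

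For (T2), condition on $X_b$. The sum $\langle X_b,\widehat\Delta-\Delta\rangle$ has variance $O(k^{1/4})$ and terms of size $O(k^{1/4})$. By Bernstein's inequality, property (c), and a union bound, the test fails with probability $O(n)e^{-\Omega(\Lambda)}$.

For (T3), we have $\mathbb E\widehat\Delta\widehat\Delta^\top\preceq Q:=\Delta\Delta^\top+\Sigma/n$, and $\|Q\|_{\mathrm F}\lesssim\rho+\sqrt k/n\lesssim\rho$. By independence,

$$\mathbb E\big[\widehat M\widehat\Delta\widehat\Delta^\top\widehat M^\top\big]\preceq MQM^\top+\tfrac1n\,\mathbb E\big[(X^\top QX)\,YY^\top\big].$$

The first term has Frobenius norm $O(\rho^2)$. For the second, note that $X^\top QX\le\langle X,\Delta\rangle^2+O(\|X\|^2/n)$. By (b), its operator norm is $O((\rho+k/n)/n)=O(k/n^2)$. Its Frobenius norm is therefore $O(k^{3/2}/n^2)=O(\rho^2)$.

So both blocks of $W$ have second-moment matrices of Frobenius norm $O(\rho^2)$. Hence $\|\langle W,W'\rangle\|_2\lesssim\rho^2$, and Chebyshev's inequality finishes the proof. ∎

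**Putting the Pieces Together.**

*Proof of Theorem 1.* For soundness, fix a message that passes (V1). If a pair is dropped with probability above $4\rho$, then (V2) succeeds with probability at most $1/\Lambda$, by Chebyshev's inequality. If an audit fails with probability above $c_0/5$, then (V3) succeeds with probability at most $e^{-3}$.

In the remaining case, Lemma 4 provides $\psi$. For every $u\in U$ we have $\|A^{1/2}u\|\le1$, so

$$\mathbb E[(1-\psi)f_u]\le4\rho+\big\langle A^{1/2}u,\ \mathbb E[(1-\psi)Y]\big\rangle\le4\rho+\langle u,m\rangle+O(\Lambda^4\rho)\lesssim\Lambda^4\rho .$$

By Lemma 2, $\bar\theta$ has excess risk $O(\Lambda^8\rho/\gamma)$, which is at most $\varepsilon$ for small enough $c$. Thus any prover causes a bad output with probability at most $0.05$.

For completeness, Lemmas 1, 5, and 6, together with Chebyshev's inequality for (V2), show that the verifier accepts with probability $0.99-O(1/\Lambda)\ge0.9$. By soundness, it outputs a good model with probability at least $0.85$.

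The verifier uses $O(n+\Lambda/\rho)$ samples and the prover uses $O(N)$. Apart from Lemma 1, the computation consists of linear algebra and of maximizing linear or concave quadratic functions over $U$. ∎

## 4 A Verifier Lower Bound

We reduce from testing one distribution against a mixture, as in [MS23], and bound the testing advantage by the second-moment method, as in [Pan08]. The new ingredient is the instance. Its optimal predictor outputs only $\pm\tau$, with $\tau\approx d^{-1/8}$, while the sign of any single feature has correlation only $O(\tau^2)$ with the label.

**Theorem 2 (Verifier lower bound).** *Let $d$ be sufficiently large and $0<\varepsilon\le d^{-1/4}/64$. Consider least squares with $\Theta=[-1,1]^d$, $\|x\|_1\le1$, and $|y|\le1$. In every protocol of accuracy $\varepsilon$, the verifier uses*

$$\Omega\!\left(\frac{d^{3/4}}{\varepsilon\log^2d}\right)$$

*samples. This holds for any number of rounds, for an honest prover with unlimited resources, and even if the verifier may output an arbitrary function of $x$.*

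*Proof.* **The instance.** Let $t=\lceil\frac18\log_2d\rceil$, $\tau=2^{-t}$, and $K=2t$. Then $d^{-1/4}/4\le\tau^2\le d^{-1/4}$. Let $\mathrm{bits}(j)\in\{\pm1\}^t$ list the binary digits of $j$, least significant first, with $-1$ in place of $0$. For $j$ uniform in $\{0,\dots,2^t-2\}$, put

$$\sigma=(\mathrm{bits}(j+1),-\mathrm{bits}(j)),\qquad a=2^{-t-1}(1,2,\dots,2^{t-1},1,2,\dots,2^{t-1}).$$

Then $\|a\|_1<1$, and $\langle a,\sigma\rangle=\tau$ for every $j$. Each coordinate satisfies $\mathbb E\sigma_l=1/(2^t-1)\le2\tau$.

A *record* is a triple $(i,\chi,y)\in[d]^K\times\{\pm1\}^K\times\{\pm1\}$. It determines the example $(x,y)$ with $x=\sum_la_l\chi_le_{i_l}$. Under the null law $P_0$, the record is uniform.

For $\theta\in\{\pm1\}^d$, the planted law $P_\theta$ independently draws a uniform $i$, a vector $\sigma$ as above, and a uniform sign $b$. It sets $\chi_l=b\sigma_l\theta_{i_l}$ and draws $y$ with mean $\tau b$. Thus $\mathbb E[y\mid x]=\tau b=\langle\theta,x\rangle$.

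Finally, let $s=16\varepsilon/\tau^2\le1$. The distributions $\mathcal D_0$ and $\mathcal D_\theta$ draw the example from a record with probability $s$, and otherwise return $(0,0)$.

**Few records reveal little.** For $I\subseteq[K]$, let $c_I=\mathbb E\prod_{l\in I}\sigma_l$, and let $o(I)\in\{0,1\}$ be the parity of $|I|$. Expanding the law of $\sigma$ in characters and averaging over $b$ gives

$$\frac{dP_\theta}{dP_0}=\sum_Ic_I(\tau y)^{o(I)}\prod_{l\in I}\chi_l\theta_{i_l}.$$

Write $r=\langle\theta,\theta'\rangle/d$. By orthogonality,

$$\mathbb E_{P_0}\!\left[\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\right]=\sum_Ic_I^2\,\tau^{2o(I)}r^{|I|}\le4K\tau^4|r|+e^{K|r|}-K|r|\le\exp\big(4K\tau^4|r|+K^2r^2\big).$$

We used $|c_I|\le2\tau$ for singletons, $|c_I|\le1$ for larger sets, and the inequality $e^w\le w+e^{w^2}$.

Let $\theta,\theta'$ be independent and uniform, and put $Z=\sqrt d\,r$. Then $\mathbb Ee^{\lambda Z^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$. For any number $q\le q_0:=d/(800K^2)$ of records, the bound $\tau^4\le d^{-1/2}$ gives

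$$1+\chi^2\big(\mathbb E_\theta P_\theta^{\otimes q}\,\big\|\,P_0^{\otimes q}\big)\le\mathbb E\,e^{(|Z|+Z^2)/200}\le e^{1/400}(1-3/200)^{-1/2}<1.011 .$$

So these two laws are within total variation distance $0.06$.

**A verifier yields a test.** Suppose a function $h$ has excess risk at most $\varepsilon$ under $\mathcal D_\theta$. Then $\mathbb E_{P_\theta}(h(x)-\tau b)^2\le8\varepsilon/s=\tau^2/2$. Clipping $h$ to $[-\tau,\tau]$ preserves this bound, and expanding the square gives

$$\mathbb E_{P_\theta}[y\,h(x)/\tau]=\mathbb E_{P_\theta}[b\,h(x)]\ge\tau/4 .$$

Under $P_0$, the left-hand expectation is zero for every clipped $h$.

Now run the verifier on $n_V$ samples from the unknown distribution, against a simulated honest prover whose samples come from $\mathcal D_0$. If the verifier rejects, answer "planted". Otherwise, clip its output and average $y\,h(x)/\tau$ over $q_1=\lceil6400/\tau^2\rceil$ fresh records. Answer "planted" if this average exceeds $\tau/8$, and "null" otherwise.

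By completeness and Chebyshev's inequality, the test is correct under the null with probability at least $2/3-0.01$. By soundness, the same holds under every planted law. Its advantage therefore exceeds $0.3$.

The number of records among the $n_V$ samples has the same law in both cases. It is at most $100sn_V$ with probability at least $0.99$. If $100sn_V+q_1\le q_0$, the advantage would be at most $0.07$, a contradiction. Since $q_1=O(d^{1/4})$, we conclude that $n_V\gtrsim q_0/s\gtrsim d^{3/4}/(\varepsilon\log^2d)$. ∎

## References

- [BDF26] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- [Dic14] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- [FP26] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv preprint, 2026.
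- [GJK+24] T. Gur, M. M. Jahanara, M. M. Khodabandeh, N. Rajgopal, B. Salamatian, and I. Shinkar. On the power of interactive proofs for learning. *STOC*, 2024.
- [GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [GRSY21] S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- [GZ92] E. Giné and J. Zinn. On Hoffmann-Jørgensen's inequality for U-processes. *Probability in Banach Spaces 8*, 1992.
- [HAK07] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- [JLSW20] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.
- [KV18] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
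- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [Meh17] N. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.
- [MS23] S. Mutreja and J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- [NK26] M. Ngo and M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- [NOR10] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- [RLTV08] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
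- [ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

## A Omitted Proof for the Structural Results

*Proof of Lemma 1.* Let $\kappa=\rho/(12d^{3/2})$, and let $\pi(\theta)$ be a point of $(\kappa/\sqrt d)\mathbb Z^d$ nearest to $(1-\kappa)\theta$. Since $B(0,1)\subseteq\Theta$, we have $\pi(\theta)\in\Theta$. Also $\|\pi(\theta)-\theta\|\le\rho/4$, and the grid $\pi(\Theta)$ has $\exp(O(d\log(d/\rho)))$ points.

Let $\widehat{\mathbb E}$ be the average over the sample, and put $G_{\theta,\theta'}=\langle g(z;\theta),\theta-\theta'\rangle\in[-1,1]$. By Bernstein's inequality and a union bound, with probability at least $0.99$, all grid points $\theta,\theta'$ satisfy

$$\mathbb EG_{\theta,\theta'}\le\widehat{\mathbb E}G_{\theta,\theta'}+\sqrt{\rho\,\mathbb EG_{\theta,\theta'}^2}+\rho/4 .$$

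Rounding $\theta'$ changes $G_{\theta,\theta'}$ by at most $\rho/8$ pointwise. So the same inequality holds for all $\theta'\in\Theta$, with $5\rho/8$ in place of $\rho/4$.

Run Fact 1 with $\eta=\rho/4$, answering $\theta_i$ with $a_i=\widehat{\mathbb E}\,g(z;\pi(\theta_i))$. Let $\mu$ put weight $\lambda_i$ on $\pi(\theta_i)$. Then for all $\theta'\in\Theta$,

$$\sum_i\lambda_i\,\widehat{\mathbb E}G_{\pi(\theta_i),\theta'}\le\rho/4+\rho/8 .$$

Average the concentration bound with weights $\lambda_i$ and use concavity of the square root. This gives (1) for $u=(1,\theta')$. Multiplying by $t\in[0,1]$ extends it to all of $U$. ∎

## B Omitted Concentration Proof

*Proof of Lemma 5.* We treat the prover's steps in order, conditioning on the earlier ones. Each event below fails with probability $O(1/\Lambda)$.

**Dropped pairs.** Step 2 visits at most $k$ matrices. If one of them drops a pair with probability above $\rho$, the chance of stopping there is at most $e^{-\Lambda}$. So we may assume that the final drop probability is at most $\rho$. Note that $\|\bar v\|^2_{A_0^{-1}}\le k$, and hence $\|X\|^2\le k/\rho$.

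**The matrix $H$.** Define

$$V=\mathbb E\,\bar v\bar v^\top,\qquad H_*=V+\rho A_0,\qquad A_*=A_0+\tfrac1k\,\mathbb E\big[\|\bar v\|^2_{H_*^{-1}}\,\bar v\bar v^\top\big].$$

Since $\|\bar v\|^2_{H_*^{-1}}\le k/\rho$, we have $\rho A_*\preceq H_*$. The random matrix $Z=A_*^{-1/2}\bar v\bar v^\top H_*^{-1/2}$ has norm at most $k/\sqrt\rho$, and both $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ have norm at most $k$. Matrix Bernstein with $s=\Lambda$ gives

$$\|A_*^{-1/2}(H-H_*)H_*^{-1/2}\|\le\sqrt\rho/2 . \tag{4}$$

Together with $\rho A_*\preceq H_*$, this yields $\frac12H_*\preceq H\preceq\frac32H_*$. In particular, $\Sigma\preceq2I$.

**The vector $m_0$.** Let $\Delta_0=H^{-1/2}(\mathbb E\bar v-m_0)$. Its expected squared norm is at most $2k/N$, so we may assume $\|\Delta_0\|\le\sqrt\rho$.

For a fixed value $x$ of $X$, the variable $\langle x,\Delta_0\rangle$ is an average of $N$ centered terms. Each has variance at most $2\|x\|^2$ and size at most $2\|x\|\sqrt{k/\rho}$. By Bernstein's inequality,

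$$|\langle x,\Delta_0\rangle|\le\|x\|\sqrt{\rho/k} \tag{5}$$

fails with probability at most $2e^{-\Omega(\Lambda^2)}$. By Fubini's theorem and Markov's inequality, we may assume that (5) holds for $x=X$ outside a set of pairs of probability at most $e^{-\Lambda}$.

**The vector $m$.** For $u\in U$ we have $\mathbb Ef_u^2\le2\|u\|_H^2+\rho$. So (1) gives

$$\langle u,m_0\rangle\le\mathbb Ef_u+\rho+\sqrt\rho\,\|u\|_H\le3\sqrt\rho\,\|u\|_H+3\rho . \tag{6}$$

We claim that $\langle u-u_0,m\rangle\le\rho$ for all $u\in U$. Otherwise, since $\|u-u_0\|_H^2\le8$, moving a fraction $\rho/8$ of the way from $u_0$ to $u$ would improve the objective in Step 4 by more than $\rho^2/16$.

Taking $u=0$ in the claim gives $\|u_0\|_H^2\le\langle u_0,m_0\rangle+\rho$. With (6), this implies $\|u_0\|_H\le4\sqrt\rho$. Therefore

$$\langle u,m\rangle\le\langle u_0,m_0\rangle+\rho\le16\rho\qquad\text{for all }u\in U.$$

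Moreover, $\Delta=\Delta_0+H^{1/2}u_0$. Hence $\|\Delta\|\le5\sqrt\rho$ and $\langle X,\Delta\rangle=\langle X,\Delta_0\rangle+\langle u_0,\bar v\rangle$. Wherever (5) holds, we obtain

$$|\langle X,\Delta\rangle|\le2,\qquad\langle X,\Delta\rangle^2/\rho\le2\phi . \tag{7}$$

This proves (c).

**The matrix $A$.** We have $0\le\phi\le2/\rho$ and $\mathbb E\phi\le2+32$. By Chebyshev's inequality we may assume $\widehat{\mathbb E}_3\phi\le50$. The weights in $A_0$ sum to at most $1/2$, so $A$ is admissible. Also $S=kA_0\preceq kA$.

Let $A_1=A_0+\frac1{100}\mathbb E[\phi\,\bar v\bar v^\top]$. After conjugation by $A_1^{-1/2}$, the matrix $\phi\,\bar v\bar v^\top/100$ has norm at most $k/\rho$ and mean at most $I$. Matrix Bernstein gives $\frac12A_1\preceq A\preceq\frac32A_1$. Since $\rho A_1\preceq H_*\preceq2H$, we get $\rho A\preceq3H$. So (V1) passes.

The lower bound on $A$ gives $\mathbb E[\phi\,YY^\top]\preceq200I$. By (7), this controls the expectation in (b) wherever (5) holds. The remaining pairs contribute $O(e^{-\Lambda}k^2/\rho)=O(1)$. This proves (b).

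Finally, $\|\bar v\|^2_{H_*^{-1}}\le\frac32\|X\|^2$ gives $A_*\preceq150A_1\preceq300A$. Write

$$M=A^{-1/2}(H-V)H^{-1/2}=A^{-1/2}(H-H_*)H^{-1/2}+\rho\,A^{-1/2}A_0H^{-1/2}.$$

The first term has norm $O(\sqrt\rho)$ by (4). The second has norm at most $\sqrt\rho$, because $A_0\preceq A$ and $\rho A_0\preceq H$. Together with $\|\Delta\|\le5\sqrt\rho$, this proves (a). ∎
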